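# Latent Weights Are Necessary: Superpolynomial Lower Bounds for Online Training of a Binary Neuron with Finite-State Local Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Straight-through (ST) training keeps a high-precision latent variable behind every binary weight, and it has been debated whether such variables are needed. We study this question for one neuron with $d$ binary weights that learns a binary teacher from fresh Gaussian examples. We allow every local rule: each weight is a copy of the same randomized, time-dependent automaton with $K$ states. It sees its own input, the pre-activation and the label, and the weights share no memory except a clock.

We prove that such a rule stays at chance level for superpolynomially many steps if it has $o(\log\log d)$ bits per weight. For soft rules, which include coordinatewise optimizers that read the gradient of a Lipschitz loss at a fixed resolution, the optimal number of examples is $\exp(d^{\Theta(1/K)})$ for $8\le K\le c\log d/\log\log d$. In contrast, $\log_2\log d+O(1)$ bits allow learning from polynomially many examples, and ST with $O(\log d)$ bits needs $O(d)$ examples. The main step is to show that the weights cannot amplify their weak signals by cooperating through the forward pass.

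## 1 Introduction

A binary weight takes one bit at test time but many bits during training. The standard method [3] accumulates gradients in a real-valued *latent weight* and binarizes it for the forward pass. Removing this overhead is an active goal of low-precision training [5].

Helwegen et al. [2] argued that latent weights are best viewed as inertia of the optimizer. Shekhovtsov and Yanush [1] replied that they parametrize Bernoulli weights, and that ST updates are projected or mirror descent on the weight probabilities. Both works keep a real number for each weight. Neither determines whether a better optimizer could manage with two, eight or any other fixed number of bits.

There is a simple reason to doubt this. In a neuron with $d$ inputs, one example gives a weight a hint of strength about $d^{-1/2}$ about its correct sign. An isolated automaton with few states needs a very long time to detect so small a bias [9, 10]. Weights are not isolated, however. Together they hold at least $d$ bits, they jointly determine the prediction, and the prediction enters every update. A lower bound has to rule out all uses of this feedback loop.

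The goal of this work is to prove such a bound. We consider online training of one neuron by identical local automata without shared memory. We show that no fixed number of bits per weight permits learning in polynomial time, and that the number needed has order $\log\log d$. Under a softness condition we obtain stretched-exponential upper and lower bounds, and the threshold becomes $(1+o(1))\log_2\log d$ bits.

Related work is discussed in Appendix A. All proofs are in Appendices B–D.

## 2 Model and Analysis

**Notation.** The teacher $\tau\in\{-1,1\}^d$ is uniformly random. An input $x\sim\mathcal N(0,I_d)$ gives
$$h=\langle w,x\rangle/\sqrt d,\qquad v=\langle\tau,x\rangle/\sqrt d,\qquad y=\operatorname{sign}v,$$
where $w\in\{-1,1\}^d$ are the current weights. The *overlap* is $q=\langle w,\tau\rangle/d$, and the test error is $\arccos(q)/\pi$. Logarithms are natural unless indicated, and $c,C$ denote absolute positive constants.

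**Local Rules.** Weight $i$ has a state $s_{t,i}\in[K]$ and the value $w_{t,i}=w_t(s_{t,i})$. The state contains everything stored for this weight, including its sign, latent value and momentum. The initial states are independent of $\tau$.

Step $t$ draws $B$ fresh examples $x_1,\dots,x_B$, broadcasts the *signal* $z_t=(h_b,v_b)_{b\le B}$, and updates
$$s_{t+1,i}=f_t\big(s_{t,i},\,(x_{b,i})_{b\le B},\,z_t,\,\omega_{t,i}\big).\tag{1}$$
The $\omega_{t,i}$ are i.i.d. private random variables. The functions $w_t$ and $f_t$ are arbitrary, but they are the same for all $i$. We call this a *$K$-state local rule*. Revealing $v$ instead of $y$ only strengthens a lower bound.

Up to scaling, the ST gradient of weight $i$ is
$$g_i=\frac1B\sum_b\delta_b\,x_{b,i},$$
where $\delta_b$ is a function of $(h_b,y_b)$ determined by the loss and the proxy derivative. Hence (1) includes finite-precision SGD, Adam and the optimizer of [2], with any loss, proxy, rounding and preset schedule.

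**Soft Rules.** Let $P_t(z)$ be the transition matrix of (1) when $z$ is fixed and the local input is drawn from $\mathcal N(0,I_B)$. A rule is *$\kappa$-soft* if there are stochastic matrices $R_t$ such that
$$P_t(z)\ge\kappa R_t\quad\text{entrywise, for all }t,z.$$
A rule that skips each weight's update independently with probability $\kappa$ is $\kappa$-soft.

Consider also an optimizer that sees only $g_i$, with $|\delta_b|\le1$. In the definition of $P_t(z)$, its input is a centered Gaussian of variance at most one. For $\sigma\le1$, it is therefore $\sigma/2$-soft if it reads all $|g_i|\le\sigma$ as zero, or if it reads $g_i$ with independent $\mathcal N(0,\sigma^2)$ noise. It is $1$-soft if $|\delta_b|$ is constant.

**Theorem 1.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $K\ge2$, $B\le d^{1/50}$ and $T\ge d$. Consider a $K$-state local rule, and suppose that either*

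*(a) $T\le d^{\,c\log\log d/\log K}$, or*

*(b) the rule is $\kappa$-soft and $T\le\exp\big(c\kappa\,d^{1/(70K)}\big)$.*

*Then with probability at least $1-1/T$ we have $|q_t|\le2d^{-1/5}$ for all $t\le T$. In particular, the test error stays at least $\frac12-d^{-1/5}$.*

### 2.1 Analysis

We outline the proof through four questions.

**I) Why is a bound for one automaton not enough?** The law of the signal depends on $q$. If this dependence is treated as an adversarial bias, a single-automaton bound has the form $|q|\lesssim\Lambda(d^{-1/2}+|q|)$ with $\Lambda>1$, which says nothing.

The feedback can in fact be exploited if there is shared memory. Four states per weight let a rule flip a few random weights on trial. A shared counter compares averages of $yh$, and the flips are kept or undone. This random local search takes polynomial time. We must show that the weights cannot build such a counter themselves.

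**II) How many past steps affect a weight?** First remove the feedback. For a soft rule, resampling one past step usually creates a trajectory that merges with the original. At most $(C\kappa^{-1}\log T)^{K-1}$ steps typically have a lasting effect. For several weights driven by the same signals, these counts add (Lemmas 1 and 2).

**III) What does the feedback add?** We track the imbalance between teacher signs within each state. The feedback is analytic in this imbalance. Expanding it to order about $\log T/\log d$ gives an approximate martingale whose drift is negligible even over $T$ steps (Lemma 5).

**IV) Can a rare fluctuation start the learning?** The expansion shows that a small rise of the imbalance is unlikely unless a larger rise is almost as likely (Lemma 6). A larger rise within $2L$ steps requires two small rises within $L$ steps each. Combining these facts doubles the time horizon without increasing the failure probability. We repeat this $\lceil\log_2T\rceil$ times.

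## 3 A Few Bits Are Not Enough!

Let $B=1$. A rule *learns* if the expected fraction of wrong signs at its last step is at most $1\%$. The next two results use only the binary labels.

**Proposition 1.** *Stochastic ST with the squared loss and latent weights stochastically rounded to $O(\sqrt d)$ levels learns from $O(d)$ examples.*

**Proposition 2.** *For each integer $L\ge1$, a $1$-soft local rule with $3L+5$ states learns from $\exp(CLd^{1/(2L)})$ examples. It reads only the sign of the gradient of the linear loss $-yh$.*

Together with Theorem 1, they give the following answer to the question of [1, 2].

**Corollary 1.** *Fix $\kappa\in(0,1]$ and $a\ge1$, and let $d$ be sufficiently large.*

1. *For $8\le K\le\log d/(140\log\log d)$, the least number $T^*$ of examples from which a $\kappa$-soft $K$-state local rule learns satisfies*
$$d^{1/(140K)}\le\log T^*\le d^{6/K}.$$
2. *A local rule that learns from $d^a$ examples needs at least $(c/a)\log\log d$ bits per weight. If it is $\kappa$-soft, it needs $(1-o(1))\log_2\log d$ bits.*
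3. *Some $1$-soft local rule with $\log_2\log d+O(1)$ bits per weight learns from $d^{O(1)}$ examples.*

## 4 Conclusion

For online training of a binary neuron by identical local rules, the hidden state of a weight must grow with the fan-in if learning is to take polynomial time. No loss, proxy or schedule avoids this. The state does not have to represent a real number, as Proposition 2 shows.

The results are asymptotic, and we have not optimized the constants. They do not cover data reuse, shared memory, rules that depend on the index of the weight, or interacting neurons. Without softness our bound is only slightly superpolynomial. Whether the stretched-exponential bound holds for all local rules remains open.

## References

1. A. Shekhovtsov, V. Yanush. Reintroducing straight-through estimators as principled methods for stochastic binary networks. arXiv:2006.06880.
2. K. Helwegen et al. Latent weights do not exist: Rethinking binarized neural network optimization. NeurIPS 2019.
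3. M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect. NeurIPS 2015.
4. H. Li et al. Training quantized nets: A deeper understanding. NeurIPS 2017.
5. M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101.
6. W. Kinzel, R. Urbanczik. On-line learning in a discrete state space. arXiv:cond-mat/9705257.
7. C. Baldassi, A. Braunstein, N. Brunel, R. Zecchina. Efficient supervised learning in networks with binary synapses. PNAS 2007.
8. C. Baldassi. Generalization learning in a perceptron with binary synapses. arXiv:1211.3024.
9. J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS 2010.
10. J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC 2013.
11. G. Cohen, A. Ganor, R. Raz. Two sides of the coin problem. RANDOM 2014.
12. M. Braverman, S. Garg, O. Zamir. Tight space complexity of the coin problem. FOCS 2021.
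13. T. Cover. Hypothesis testing with finite statistics. Ann. Math. Statist., 1969.
14. A.-S. Sznitman. Topics in propagation of chaos. Lecture Notes in Mathematics 1464, 1991.
15. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

# Appendix

## A Related Work

**Discrete Weights.** The closest work on our learning problem is by Kinzel and Urbanczik [6]. They argue that online learning with two values per weight reaches no finite overlap as $d\to\infty$, whereas order $\sqrt d$ values suffice. Baldassi et al. [7] and Baldassi [8] study particular rules with hidden states and also find the scale $\sqrt d$. Proposition 1 is an ST version of this known picture and is included for comparison. Li et al. [4] analyze why SGD with stochastic rounding stalls. Theorem 1 allows hidden states and covers all local rules at once.

**The Coin Problem.** For constant $K$, a $K$-state automaton reading $T$ coin tosses cannot detect a bias much below $(\log T)^{-(K-2)}$ [9, 10]. This extends to adaptive biases [11]. Logarithmically many states detect polynomially small biases; see [12] for the threshold. These results concern a single automaton and lead to the obstacle in question I. Lemma 1 adapts the collision argument of [9]. Proposition 2 nests Cover's tests on runs [13] in the manner of [9].

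**Interacting Particles.** Expansions in the number of tagged particles are classical in the study of propagation of chaos [14]. The usual estimates deteriorate with time. Here the finite state space controls the sums over time, and the doubling argument controls the error from stopping.

## B Analysis without Feedback

### B.1 Merging of Trajectories

Call a random map $F$ between finite sets *$p$-fragile* if the following holds. Whenever $\alpha,\gamma$ are deterministic maps and $\gamma\circ F\circ\alpha$ acts between two sets of equal size, this composition is either deterministic or non-surjective with probability at least $p$. Composing with deterministic maps preserves fragility.

**Lemma 1.** *Let $T\ge2$, $\ell=\lceil3p^{-1}\log T\rceil$ and $A=(4\ell)^{K-1}$. Take at most $T$ independent $p$-fragile maps $F_t:[K]\to[K]$ and independent copies $F_t'$. Let $Z$ count the $t$ for which replacing $F_t$ alone by $F_t'$ changes the composition of all the maps. Then $\mathbb E(Z-A)_+\le A/T$.*

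*Proof.* Set $A_1=0$ and $A_r=2\ell(A_{r-1}+2)$, so that $A_K\le A$. We prove $\mathbb E(Z-A_r)_+\le A_r/T$ for maps on $[r]$ by induction. For $r=1$ we have $Z=0$.

Let $r\ge2$. We may absorb deterministic maps into their neighbors and assume that every $F_t$ is non-surjective with probability at least $p$. Write $Z_J$ for the count restricted to an index set $J$.

Choose $J$ to be the even or the odd indices with equal probability. Call $t\notin J$ a *cut* if $F_t$ is non-surjective. The cuts divide $J$ into blocks. Except with probability $T(1-p)^\ell\le T^{-2}$, all blocks have at most $\ell$ elements. In that case select at most one index from each block, each index with probability $1/\ell$. Call the selected set $J'$.

Condition on $J$, $J'$ and all maps outside $J'$. The maps in $J'$ keep their laws and remain independent. Factor each cut through $[r-1]$. The map between two consecutive cuts then acts on $[r-1]$ and contains at most one random factor, so it is $p$-fragile.

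A replacement between the first and last cuts can change the full composition only if it changes the composition of these reduced maps. Hence $Z_{J'}\le2+\tilde Z$, where the induction hypothesis applies to $\tilde Z$.

Averaging $2Z_J$ over $J$ gives $Z$, and averaging $\ell Z_{J'}$ over the selection gives $Z_J$. Jensen's inequality yields
$$\mathbb E(Z-A_r)_+\le2T\cdot T^{-2}+2\ell A_{r-1}/T\le A_r/T.\qquad\square$$

### B.2 Several Weights with a Common Signal

The *free system* $S_t\in[K]^\nu$, $t\le T$, consists of $\nu$ weights following (1), with all coordinates of the signals and inputs replaced by independent standard Gaussians. The weights share the signal. We write $\mathbb E^0$ for its expectation.

For a sequence $\varphi=(\varphi_t)_{t\le T}$ of functions on $[K]^\nu$, define its *potential* and its norm by
$$U_t(S)=\mathbb E^0\Big[\sum_{t'\ge t}\varphi_{t'}(S_{t'})\,\Big|\,S_t=S\Big],\qquad
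\|\varphi\|=\max_{t,S}\,\mathbb E^0\Big[\sum_{t'\ge t}|\varphi_{t'}(S_{t'})|\,\Big|\,S_t=S\Big].$$
Both $|\varphi_t|$ and $|U_t|$ are at most $\|\varphi\|$. For $t<T$ put
$$\Delta_t=U_{t+1}(S_{t+1})-\mathbb E^0[U_{t+1}(S_{t+1})\mid S_t],\qquad
\psi_t(S)=\mathbb E^0\big[\,|\Delta_t|\;\big|\;S_t=S\big],$$
and let $\psi_T=0$.

**Lemma 2.** *For all $\nu\le n$ and all $\varphi$ we have $\|\psi\|\le\Lambda\|\varphi\|$. We may take $\Lambda=8n(C\kappa^{-1}\log T)^{K-1}$ for a $\kappa$-soft rule, and $\Lambda=8(C\log T)^{K^n}$ for any rule.*

*Proof.* Consider a soft rule. We may assume $\kappa\le1/2$. Write
$$P_t(z)=\kappa R_t+(1-\kappa)\tilde P_t(z),\qquad\bar P_t=\mathbb E_zP_t(z).$$
Drive each weight by its own random maps $F_t$. Given $z_t$, their values $F_t(s)$ are independent with laws $P_t(z_t)(s,\cdot)$.

*Step 1: fragility.* For one weight, $F_t$ can be generated as follows. Draw auxiliary data consisting of two independent signals $z^1,z^2$, maps $a^j$ with independent values from $\tilde P_t(z^j)$, and maps $r^1,r^2$ with independent values from $R_t$. Choose $j\in\{1,2\}$ uniformly. Independently for each $s$, set $F_t(s)$ to $a^j(s)$, $r^1(s)$ or $r^2(s)$ with probabilities $1-\kappa$, $\kappa/2$, $\kappa/2$.

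Given the auxiliary data, $F_t$ is $\kappa/4$-fragile. Indeed, if $\alpha$ is not injective, the composition is never surjective. Suppose $\alpha$ is injective and the composition is not deterministic. Then for some $j$ and some $s$ in the image of $\alpha$, the values $\gamma a^j(s),\gamma r^1(s),\gamma r^2(s)$ are not all equal. This $j$ is chosen with probability $1/2$. Given the choices at the other points, at most one value at $s$ produces a bijection.

Let $F_t'$ use the same auxiliary data and independent choices. Given $F_t$, the law of $F_t'(s)$ dominates $\frac12\bar P_t(s,\cdot)$. This is because $F_t'$ uses the other map $a^{3-j}$ with probability $(1-\kappa)/2$, and an unused value among $r^1(s),r^2(s)$ with probability at least $\kappa/2$.

*Step 2: branches.* Start the system at any time and state. For each later step $t$, including the first, draw an independent second successor of $S_t$, using a fresh signal. Continue it with the original maps to obtain a branch $S^{(t)}$.

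Let $Z_{i,t'}$ be the conditional expectation, given all the original maps, of the number of branches $t<t'$ whose $i$-th coordinate differs from that of $S_{t'}$. It depends only on the maps of weight $i$. By Step 1 it is at most twice the conditional expectation of the count in Lemma 1. Apply that lemma given the auxiliary data, with $p=\kappa/4$. Jensen's inequality gives
$$\mathbb E(Z_{i,t'}-2A)_+\le2A/T.$$

The pair $(S_{t'},S^{(t)}_{t'})$ is exchangeable. Therefore
$$\mathbb E|\Delta_t|\le\sum_{t'>t}\mathbb E\big|\varphi_{t'}(S_{t'})-\varphi_{t'}(S^{(t)}_{t'})\big|
\le2\sum_{t'>t}\mathbb E\big[|\varphi_{t'}(S_{t'})|\,\mathbf 1\{S_{t'}\ne S^{(t)}_{t'}\}\big].$$
Summing over $t$,
$$\sum_t\mathbb E|\Delta_t|\le2\sum_{i,t'}\mathbb E\big[|\varphi_{t'}(S_{t'})|Z_{i,t'}\big]
\le2\nu\Big(2A+T\cdot\frac{2A}T\Big)\|\varphi\|=8\nu A\|\varphi\|.$$

For an arbitrary rule, regard the whole free system as one Markov chain on $K^\nu$ states with no signal. Such a chain is $\frac12$-soft, so the same argument applies with a single coordinate. $\square$

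## C Analysis with Feedback

### C.1 Parameters and Marked Weights

Let $m$ be the least even integer with $m\ge400\log T/\log d$. Set
$$n=2m,\qquad\varepsilon=d^{-1/10},\qquad u=d^{-1/5},\qquad\eta=d^{-m/40}\le T^{-10}.$$
With $\Lambda$ from Lemma 2, either hypothesis of Theorem 1 implies, for small $c$ and large $d$,
$$K\le\log d,\qquad\zeta:=100\,\Lambda Bn\varepsilon\log T\le\tfrac12d^{-1/20}.\tag{2}$$

The bound on $K$ follows from $T\ge d$. In case (a), $n\le804\log T/\log d$ gives $K^n\le\sqrt{\log d}$, so $\Lambda n\log T=d^{o(1)}$. In case (b),
$$200\Lambda n\log T\le(C\kappa^{-1}\log T)^{K+2}\le d^{1/35},$$
and $\frac1{35}+\frac1{50}<\frac1{20}$. From now on we use only (2), which also gives $B,n,\log T\le d^{1/20}$.

Fix $\tau$. Let $\mathcal M\subseteq[d]$ be a set of at most $\varepsilon d$ *marked* weights, and let $\mathcal I$ be its complement. Marking is used only in the analysis. Define the *imbalance*
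$$D_t(s)=\frac1d\sum_{i\in\mathcal I}\tau_i\,\mathbf 1\{s_{t,i}=s\}.$$
Then $|q_t|\le\|D_t\|_1+|\mathcal M|/d$.

At any time we can *rebalance*: in each state $s$, mark $d|D_t(s)|$ further weights that have the majority teacher sign. This marks $d\|D_t\|_1$ weights and makes the imbalance zero.

A step is a *jump* if $\|D_{t+1}\|_1>\|D_t\|_1+u$.

**Lemma 3.** *From any configuration with $\|D_t\|_1\le5u$, a jump has probability at most $e^{-\sqrt d}$.*

*Proof.* Stochastic matrices do not increase the $\ell_1$ norm of a row vector. A jump therefore implies $\|D_{t+1}-D_tP_t(z_t)\|_1>u$. Split $\mathcal I$ into five groups of size at most $d/4$. One group must contribute more than $u/5$ to this difference.

If the inputs of a group were independent of $z_t$, Hoeffding's inequality and a union bound over sign vectors would bound this probability by $2^Ke^{-2u^2d/25}$.

In the true process $|q_t|\le1/4$. Given the inputs of the group, each pair $(h_b,v_b)$ thus has covariance at least $(1-\frac14-\frac12)I$. The joint density of $z_t$ and these inputs is consequently at most $4^Be^{\|z_t\|^2/2}$ times the standard Gaussian density. Also, $\|z_t\|^2\le u^2d/25$ except with probability $e^{-cu^2d}$. Since $u^2d=d^{3/5}$, the claim follows. $\square$

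### C.2 Statistics of Tagged Weights

A *pattern* $\pi$ is a list of $\nu\le n$ slots. Slot $a$ has a range, either $\mathcal I$ or $\mathcal M$, and an exponent $e_a\in\{0,1\}$. For $\phi:[K]^\nu\to\mathbb R$ define
$$X_\pi(\phi)=d^{-\nu}\sum_{i_1,\dots,i_\nu}\ \prod_a\tau_{i_a}^{e_a}\ \phi(s_{i_1},\dots,s_{i_\nu}),$$
where the indices are distinct and lie in their ranges. Let $k(\pi)$ count the $\mathcal I$-slots with exponent one, and let $l(\pi)$ count the $\mathcal M$-slots.

**Lemma 4.** *If $\theta\ge e\big(\|D\|_1+\sqrt{nK/d}\big)$, or if $\theta=1$, then*
$$|X_\pi(\phi)|\le\|\phi\|_\infty\,\theta^{k(\pi)}\varepsilon^{l(\pi)}.$$

*Proof.* The case $\theta=1$ is immediate. For the other case, consider $N$ signs with sum $\Sigma$. For complex $\xi$,
$$\Big|\prod_i(1+\tau_i\xi)\Big|\le\exp\big(|\Sigma||\xi|+N|\xi|^2/2\big).$$
Apply Cauchy's estimate at radius $k/(|\Sigma|+\sqrt{kN})$. It shows that the sum of $\tau_{i_1}\cdots\tau_{i_k}$ over ordered distinct indices has modulus at most $\big(e(|\Sigma|+\sqrt{kN})\big)^k$.

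Now fix the states of all slots. The sum defining $X_\pi$ factors over pairs of a range and a state. Let $N_s$ count the unmarked weights in state $s$. After normalization by $d$, an $\mathcal I$-slot in state $s$ costs at most $e(|D(s)|+\sqrt{nN_s}/d)$ if its exponent is one, and at most $N_s/d$ otherwise. An $\mathcal M$-slot costs at most the fraction of weights that are marked and in state $s$. Summing each factor over $s$ gives at most $\theta$, $1$ and $\varepsilon$, respectively. $\square$

Lemma 4 applies with $\theta_0=d^{-2/5}$ when $D=0$, and with $\theta_1=20u$ when $\|D\|_1\le6u$. Below, $\theta$ denotes either value. Both satisfy $\theta\le\varepsilon$ and $d^{-1/2}/\theta\le\varepsilon$.

An *expression* is a finite formal sum $G_t=\sum X_\pi(\varphi_t)$, evaluated at the configuration at time $t$. Its potential $(\mathcal UG)_t$ replaces each $\varphi_t$ by the corresponding $U_t$. Its *price* is
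$$\|G\|_\theta=\sum\|\varphi\|\,\theta^{k(\pi)}\varepsilon^{l(\pi)}.$$
Whenever Lemma 4 applies, the price bounds both $|G_t|$ and $|(\mathcal UG)_t|$.

We record the cost of three operations, each performed with at most $n$ slots.

- Inserting the factor $w_t(s_{i_a})/\sqrt d$ or $\tau_{i_a}/\sqrt d$ changes at most one exponent. It multiplies the price by at most $\varepsilon$.
- Multiply by $q_t=\frac1d\sum_j\tau_jw_t(s_{t,j})$. The index $j$ either forms a new slot with exponent one, in $\mathcal I$ or $\mathcal M$, or coincides with an old slot. The price is multiplied by at most $\theta+\varepsilon+n/(d\theta)\le3n\varepsilon$.
- In the same way, multiplying by $D_t(s)$ costs at most $\theta+n/(d\theta)\le2\theta$.

Adding a slot with a factor bounded by one does not increase $\|\varphi\|$, because the old coordinates still form a free system.

### C.3 An Approximate Martingale

Let $\mathcal F_t$ be the history of the true process up to time $t$.

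**Lemma 5.** *Fix $t_0<t_1\le T$ and a state $s$, and suppose $D_{t_0}=0$. Put $W=2(40u)^m$. There are functions $Y_t$ of the configuration with $Y_{t_1}=D_{t_1}(s)^m$ such that:*

1. *$|Y_{t_0}|\le\eta^2W$.*
2. *$|Y_t|\le W$ if $\|D_t\|_1\le6u$, and $|Y_t|\le d^nW$ always.*
3. *$|\mathbb E[Y_{t+1}\mid\mathcal F_t]-Y_t|\le\eta^2W$ if $t<t_1$ and $\|D_t\|_1\le5u$.*

*Proof.* *Step 1: the law of one step.* Suppose $\|D_t\|_1\le5u$, and tag distinct indices $i_1,\dots,i_\nu$. The variables $(h_b,v_b,x_{b,i_1},\dots,x_{b,i_\nu})_{b\le B}$ are jointly Gaussian with unit variances. Their only nonzero covariances are
$$\mathbb E h_bv_b=q_t,\qquad\mathbb E h_bx_{b,i_a}=w_{t,i_a}/\sqrt d,\qquad\mathbb E v_bx_{b,i_a}=\tau_{i_a}/\sqrt d.$$
Call these $B(2\nu+1)$ pairs of variables *letters*, and write $c_\lambda$ for the covariance of letter $\lambda$. The density relative to the standard Gaussian law is
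$$\sum_{k\ge0}\ \sum_{\lambda_1,\dots,\lambda_k}c_{\lambda_1}\cdots c_{\lambda_k}H_{\lambda_1\dots\lambda_k},\qquad H_{\lambda_1\dots\lambda_k}=\mathrm{He}_\alpha/k!.\tag{3}$$
Here $\mathrm{He}_\alpha$ is the Hermite polynomial whose multi-index counts the occurrences of each variable in the word, so $|\alpha|=2k$.

We have $\|H\|_2\le\sqrt{(2k)!}/k!\le2^k$, and $2\sum|c_\lambda|<1$ by (2). The series therefore converges in $L^2$. Comparing characteristic functions verifies (3).

*Step 2: the coefficients.* Use (3) to compute the conditional mean of $U_{t+1}$ at the tagged weights. The empty word gives $U_t-\varphi_t$. A word of length $k\ge1$ gives its product of covariances times
$$\varphi^H_t(S)=\mathbb E^0[H\,U_{t+1}(S_{t+1})\mid S_t=S]=\mathbb E^0[H\Delta_t\mid S_t=S].$$

Gaussian hypercontractivity [15, Ch. 5] states that a polynomial of degree $2k$ satisfies $\|H\|_p\le(p-1)^k\|H\|_2$ for $p\ge2$. Take $p=\log T$. Hölder's inequality and $|\Delta_t|\le2\|\varphi\|$ give
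$$|\varphi^H_t|\le(2p)^k\psi_t^{1-1/p}(2\|\varphi\|)^{1/p}\le e(2p)^k\big(\psi_t+2\|\varphi\|/T\big).$$
Lemma 2 now gives $\|\varphi^H\|\le e(\Lambda+2)(2p)^k\|\varphi\|$.

Summing over the tagged indices, we obtain for every expression $G$
$$\mathbb E[(\mathcal UG)_{t+1}\mid\mathcal F_t]=(\mathcal UG)_t-G_t+\sum_{k\ge1}(\mathcal R_kG)_t,\tag{4}$$
where $\mathcal R_k$ collects the words of length $k$.

If $G$ has at most $n-k$ slots, then $\mathcal R_kG$ is an expression with at most $k$ additional slots. By Section C.2, the sum over one letter costs at most $5Bn\varepsilon$. Hence
$$\|\mathcal R_kG\|_\theta\le e(\Lambda+2)(10pBn\varepsilon)^k\|G\|_\theta\le\zeta^k\|G\|_\theta.\tag{5}$$
For arbitrary $k$, we can instead keep $q_t$ as a number of modulus at most $2\varepsilon$ and use $|\varphi_t^H|\le2^k\|\varphi\|$. No slots are added, and Lemma 4 gives
$$|(\mathcal R_kG)_t|\le(8Bn\varepsilon)^k\|G\|_{\theta_1}\le\zeta^k\|G\|_{\theta_1}.\tag{6}$$

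*Step 3: canceling the drift.* Let $G^0_t=D_t(s)^m\mathbf 1\{t=t_1\}$. This expression has at most $m$ slots and price at most $(2\theta)^m$. Define
$$G^j=\sum_{k=1}^j\mathcal R_kG^{j-k}\quad(1\le j\le m),\qquad Y_t=\sum_{j=0}^m(\mathcal UG^j)_t.$$
The expression $G^j$ has at most $m+j\le n$ slots. By (5) and induction,
$$\|G^j\|_\theta\le(2\zeta)^j(2\theta)^m.$$
For $j\ge1$ it vanishes at times $t\ge t_1$, so $Y_{t_1}=D_{t_1}(s)^m$.

The prices sum to at most $2(2\theta)^m$. Lemma 4 gives claim 1 with $\theta_0$, and the first part of claim 2 with $\theta_1$. Its case $\theta=1$ gives $|Y_t|\le\theta_1^{-n}W\le d^nW$.

For $t<t_1$, all terms of total order at most $m$ cancel in (4). By (6), the remaining drift has modulus at most
$$\sum_{j=0}^m\ \sum_{k>m-j}\zeta^k(2\zeta)^j(2\theta_1)^m\le(2\zeta)^{m+1}W\le\eta^2W.\qquad\square$$

### C.4 Doubling the Time Horizon

Start at time $t_0$ with $D_{t_0}=0$. Let $\rho$ be the first later time with $\|D_t\|_1>u$, and let $\bar\rho$ be the first with $\|D_t\|_1>5u$.

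**Lemma 6.** *For $t_2\le T$,*
$$\mathbb P(\rho\le t_2)\le\eta^{-1/2}\big(\eta^2+\mathbb P(\bar\rho\le t_2)\big).$$

*Proof.* Fix $t_1\in(t_0,t_2]$ and a state $s$. Stop the process $Y$ of Lemma 5 at $\min(\bar\rho,t_1)$. Unless a jump occurs, $\|D_{\bar\rho}\|_1\le6u$. Lemmas 3 and 5 give
$$\mathbb E\big[D_{t_1}(s)^m;\ \bar\rho\ge t_1\big]\le W\big((T+1)\eta^2+\mathbb P(\bar\rho<t_1)+d^nTe^{-\sqrt d}\big).$$
By (2), $d^nTe^{-\sqrt d}\le\eta^2$. The right side is thus at most $3TW(\eta^2+\mathbb P(\bar\rho\le t_2))$.

If $\rho=t_1$, then $\bar\rho\ge t_1$ and $|D_{t_1}(s)|>u/K$ for some $s$. Since $m$ is even, we can apply Markov's inequality and sum over $s$ and $t_1$. The resulting prefactor is
$$6T^2K(40K)^m\le d^{m/80}=\eta^{-1/2},$$
because $T^2\le d^{m/200}$ and $K\le\log d$. $\square$

*Proof of Theorem 1.* Let $p(j,L)$ be the supremum of $\mathbb P(\rho\le\min(t_0+L,T))$ over all teachers, starting times, configurations and marked sets with $D_{t_0}=0$ and $|\mathcal M|\le jud$. Put $J=\lceil\log_2T\rceil$. We use only $j\le4J+1$, for which $ju\le\varepsilon$ by (2).

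Lemma 3 gives $p(j,1)\le\eta$. We claim that
$$p(j+4,L)\le\eta\quad\Longrightarrow\quad p(j,2L)\le\eta.\tag{7}$$

Start with at most $jud$ marked weights and rebalance whenever the current imbalance exceeds $u$ in norm. Let $\rho_1<\rho_2<\rho_3$ be the first three such times, and set $\rho_0=t_0$. Stop if a jump occurs. This has probability at most $Te^{-\sqrt d}\le\eta^2$.

Without jumps, each rebalancing marks at most $2ud$ weights. Before $\rho_3$, the imbalance of the *original* unmarked set therefore has norm at most $u+4u$. Thus $\bar\rho\ge\rho_3$.

If $\rho_3\le\min(t_0+2L,T)$, at least two of the three gaps $\rho_i-\rho_{i-1}$ are at most $L$. Each gap starts from zero imbalance with at most $(j+4)ud$ marked weights. By the strong Markov property, this event has probability at most $3\eta^2$. Hence
$$\mathbb P\big(\bar\rho\le\min(t_0+2L,T)\big)\le4\eta^2.$$
Lemma 6 gives $p(j,2L)\le5\eta^{3/2}\le\eta$, which proves (7).

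Applying (7) $J$ times, starting from $p(4J+1,1)\le\eta$, yields $p(1,T)\le\eta$.

Finally, the initial states are independent of $\tau$. With no weights marked, Hoeffding's inequality gives $\|D_0\|_1\le u$ except with probability $2^Ke^{-u^2d/2}$. Rebalance at time zero. Except with a further probability $\eta$, we then have $|q_t|\le2u$ for all $t\le T$. The two failure probabilities sum to at most $1/T$. $\square$

## D Details of the Upper Bounds

### D.1 Straight-Through Training

*Proof of Propos 1.* Let $M=\lceil2000\sqrt d\rceil$. Keep latent weights $\xi_i\in M^{-1}\mathbb Z\cap[-1,1]$, initially zero, and sample $w_i\in\{-1,1\}$ with mean $\xi_i$. Replace $\xi_i$ by $\xi_i-(h-y)x_i/M$, round it to the grid without bias, and clip it to $[-1,1]$. This is the projected ST method of [1, Sec. 3] with rounded latent weights. Storing $(\xi_i,w_i)$ takes $O(\sqrt d)$ states.

Put $\mu=\sqrt{2/\pi}$. Then
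$$\mathbb E[(h-y)x_i\mid\xi,\tau]=\frac{\xi_i-\mu\tau_i}{\sqrt d},\qquad\mathbb E(h-y)^2x_i^2\le(3^{1/4}+1)^2\sqrt3<9.5.$$
Rounding adds variance at most $1/(4M^2)$, and clipping does not increase the distance to $\mu\tau_i$. So $E_t=\mathbb E(\xi_{t,i}-\mu\tau_i)^2$ satisfies
$$E_{t+1}\le\Big(1-\frac2{M\sqrt d}\Big)E_t+\frac{10}{M^2}.$$
After $T=\lceil3M\sqrt d\rceil=O(d)$ steps, $E_T\le e^{-6}+5\sqrt d/M<0.005$. The output $\operatorname{sign}\xi_i$ is wrong with probability at most $E_T/\mu^2<0.01$. $\square$

### D.2 Nested Tests on Runs

*Proof of Proposition 2.* The base device outputs $\operatorname{sign}(yx_i)$, using two states and one example. Its output has mean $\beta_0\tau_i$, where
$$\beta_0=\tfrac2\pi\arcsin d^{-1/2}\ge1/(2\sqrt d).$$

Given a device with output mean $\beta\tau_i$, build a new one that performs $2^r$ tests. Each test takes a random sign from a shared schedule, runs the old device $r$ times, and succeeds if all $r$ outputs equal that sign. The new device outputs the sign of its first successful test, or a fair sign if there is none.

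The clock identifies the current test and run. Only three additional states are needed: "this test has failed", "decided $+$" and "decided $-$".

Each test succeeds with probability at least $2^{-r}$. Given success, its sign has mean $\tau_i\tanh(r\operatorname{artanh}\beta)$. The new bias is therefore at least
$$(1-e^{-1})\tanh(r\beta)\ge\tfrac25\min(1,r\beta).$$

Take $r=\lceil\frac52(2\sqrt d)^{1/L}\rceil$. After $L$ levels the bias is at least $2/5$. One more level, with $r=8$ and $10\cdot2^8$ tests, raises it above $0.99$. The device has $3L+5$ states and uses $C(r2^r)^L\le\exp(CLd^{1/(2L)})$ examples.

By averaging, some fixed schedule attains the same expected error. The rule is $1$-soft because the law of $yx_i$ in the definition of $P_t(z)$ does not depend on $z$. $\square$

*Proof of Corollary 1.* A rule that learns has expected final overlap at least $0.98$. A shorter rule can be padded with idle steps, which preserves softness.

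In part 1 we have $d^{1/(140K)}\ge\log d$. Theorem 1(b) therefore applies up to time $\exp(d^{1/(140K)})$ for large $d$. The upper bound is Proposition 2 with $L=\lfloor(K-5)/3\rfloor\ge K/10$.

The first claim of part 2 follows from Theorem 1(a). For the second, part 1 gives $\log T^*\ge(\log d)^2$ whenever $K\le\log d/(280\log\log d)$; smaller state sets than eight can be padded.

Part 3 is Proposition 2 with $L=\lceil\log d\rceil$. $\square$
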